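# When CFR+ Stops at an Exact Equilibrium

Claude

*Autonomous unpublished manuscript*

**Abstract.** Counterfactual regret minimization (CFR) and its variant CFR+ are guaranteed to converge only on average, yet on some large games their current strategy is almost exact after a few iterations. We identify a condition that makes it exact. Call a two-player zero-sum game with perfect recall *flat* if any two pure strategies that are used in equilibrium yield the value of the game against each other. All perfect-information games are flat, as are all games with a unique equilibrium outcome on which no player randomizes. In every flat game, and from any nonnegative initial regrets, CFR+ with alternating or simultaneous updates reaches an exact Nash equilibrium after finitely many iterations. The condition is generically necessary: on a timeable game tree, for almost all payoffs and initial regrets, no iterate of CFR+ is an equilibrium unless the game is flat. For simultaneous updates we also show that, in every game, the last iterate can converge only by terminating. If the equilibrium outcome is unique, a simultaneous run that does not terminate has exploitability above a game-dependent constant infinitely often.

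## 1. Introduction

CFR (Zinkevich et al., 2007), CFR+ (Tammelin, 2014) and Discounted CFR (DCFR; Brown and Sandholm, 2019) are the standard solvers for zero-sum extensive-form games (EFGs). Their guarantees concern the average strategy. Averages are inconvenient to store and to approximate, so much recent work modifies these algorithms to make the current strategy converge.

Ren et al. (2025) propose one such modification, adaptive reward transformation. One of their experiments shows that it is sometimes unnecessary. On Liar's Dice, their largest game, every version of CFR is almost exact within twenty iterations, and the tuned parameters switch the transformation off. They attribute this to a strict equilibrium and cite Cai et al. (2025, Theorem 1).

That theorem concerns matrix games, and its hypothesis is very restrictive in a tree. A player who has a choice at an unreached information set can change it at no cost, so the equilibrium is not strict. Pure equilibrium play may even need mixed threats to sustain it. Suppose that player 1 can either take a payoff of $1/2$ or enter matching pennies with stakes $\pm1$. In equilibrium she never enters, but the game has no pure equilibrium. Her opponent can learn to deter her only in iterations in which she does enter.

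We ask in which games the unmodified algorithm finds an equilibrium in its last iterate. Our contributions are the following.

- **Exact termination.** In every flat game, alternating CFR+ stops at an exact equilibrium. So do simultaneous CFR, CFR+ and DCFR (Theorem 8). Ties, multiple equilibria and the usual zero initialization are allowed.
- **Bounded regret.** In flat games, regret is bounded independently of the horizon. With all initial regrets equal to one, the bound is polynomial in the size of the game and in the inverse of its margin (Theorem 7).
- **A converse for CFR+.** On timeable trees, for almost all payoffs and initial regrets, CFR+ terminates if and only if equilibrium play is pure. This holds for both update schedules (Theorem 9).
- **No gradual convergence under simultaneous updates.** In every game, a convergent run terminates (Theorem 4). When the equilibrium outcome is unique, so does every run whose exploitability eventually stays below a game-dependent threshold (Theorem 10).

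Throughout, DCFR has parameters $\alpha>1$ and $\beta\le\alpha$. This includes the choice $(2,0)$ of Ren et al.

Section 2 reviews related work and Section 3 gives definitions. Section 4 studies a single information set, and Section 5 shows that convergence forces termination. Section 6 treats flat games and Section 7 treats games that require mixing. Section 8 concludes. The longer proofs are in the appendices.

## 2. Related Work

### 2.1 Last-Iterate Convergence of Modified Algorithms

Meng et al. (2023) prove that CFR+ converges in perturbed, regularized games. Ren et al. (2025) adapt the reference strategy and the regularization weight during the run. A second line of work adds smoothing or prediction (Cai et al., 2025; Zhang et al., 2025; Li and Huang, 2026; Sullins and Kash, 2026; Nguyen et al., 2026). These results change either the game or the update rule.

### 2.2 Last-Iterate Behavior of Unmodified Algorithms

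Bowling et al. (2015) found the current strategy of CFR+ to be very accurate in limit hold'em. Lee et al. (2021) prove that CFR diverges in rock-paper-scissors from a particular initialization. The closest positive result we know is that of Cai et al. (2025): simultaneous regret matching+ (RM+) converges asymptotically in matrix games with a strict equilibrium. They also give numerical evidence of divergence in a $3\times3$ game. For continuous-time regularized learning in normal form, Flokas et al. (2020) show that only strict equilibria are asymptotically stable.

We use several existing ideas. Monotonicity of the regret norm appears in Zhang et al. (2025), who, like Meng et al., weight information sets by equilibrium reach probabilities. The one-step improvement property is due to Burch et al. (2019), and Anagnostides et al. (2025) quantify it. Dewasurendra and Jayawardhana (2026) combine it with summation by parts to bound regret in potential games. Our energy arguments are in the spirit of Bailey and Piliouras (2018) for simultaneous updates and Bailey et al. (2020) for alternating ones.

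## 3. Preliminaries

### 3.1 Basic Notation

The norm $\|\cdot\|$ is Euclidean. We write $[x]_\pm=\max(\pm x,0)$ coordinatewise, and $x_B$ for the restriction of $x$ to the coordinates in $B$.

### 3.2 Extensive-Form Games

A *game* is a finite two-player zero-sum EFG with perfect recall and positive chance probabilities. It has $m$ histories and payoffs in $[-1,1]$. Player 1 receives $u=u_1=-u_2$, and $u^*$ is the value. Player $i$ has information sets $\mathcal I_i$, and $A(I)$ is the set of actions at $I$.

For a behavior profile $\sigma$, let $q^\sigma(I)$ be the product of the owner's action probabilities on the way to $I$, and let $q^\sigma(Ia)=q^\sigma(I)\sigma(I,a)$. The numbers $q^\sigma(Ia)$ form the sequence-form profile $q^\sigma=(x,y)$, in which $u$ is bilinear. Exploitability is
$$\epsilon(\sigma)=\max_{x'}u(x',y)-\min_{y'}u(x,y').$$
A history or information set is *reached* if it has positive probability. The *outcome* of $\sigma$ is its distribution on leaves. The outcome determines $\sigma$ at the reached information sets.

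For $I\in\mathcal I_i$, the counterfactual values and immediate regrets are
$$v(I,a;\sigma)=\sum_{h\in I}\pi^\sigma_{-i}(h)\,\mathbb E_\sigma[u_i\mid ha],\qquad r(I;\sigma)=v(I;\sigma)-\langle\sigma(I),v(I;\sigma)\rangle\mathbf 1 .$$
Here $\pi^\sigma_{-i}(h)$ is the contribution of chance and the opponent to the probability of $h$. Both quantities are polynomial in $\sigma$ and linear in the opponent's sequence-form strategy.

The standard regret decomposition (Farina et al., 2019; Meng et al., 2023, Lemma 4.3) states that
$$u_i(\sigma_i',\sigma_{-i})-u_i(\sigma)=\sum_{I\in\mathcal I_i}q^{\sigma'}(I)\,\langle\sigma'(I),r(I;\sigma)\rangle. \tag{1}$$
The same identity holds in the subtree rooted at $I$, with $\langle\sigma(I),v(I;\sigma)\rangle$ as the payoff and with reach measured from $I$. Telescoping the products that define $q$ gives, for a game-dependent constant $C$ and for each player separately,
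$$\|q^{\sigma'}-q^\sigma\|\le C\sum_I q^\sigma(I)\,\|\sigma'(I)-\sigma(I)\|. \tag{2}$$

### 3.3 Counterfactual Regret Minimization

Each information set starts with regrets $R^1(I)\ge0$. Write $\theta^t=[R^t]_+$. The strategy $\sigma^t(I)$ is proportional to $\theta^t(I)$, and is uniform if $\theta^t(I)=0$. The update is
$$R^{t+1}=[R^t+w_tr^t]_+-b_t[R^t+w_tr^t]_-, \tag{3}$$
where $b_t\in[0,1]$ and $1=w_1\le w_2\le\dots\le\bar w<\infty$.

With *simultaneous* updates, $r^t(I)=r(I;\sigma^t)$. With *alternating* updates, player 1 does the same and player 2 uses the profile $(\sigma_1^{t+1},\sigma_2^t)$.

CFR has $w_t=b_t=1$. CFR+ has $w_t=1$ and $b_t=0$. DCFR takes the form (3) after its regrets are multiplied by $w_t=\prod_{s<t}(1+s^{-\alpha})$, which is bounded for $\alpha>1$.

Write $q^t=q^{\sigma^t}$. A run **terminates** if $q^t$ equals one fixed Nash equilibrium for all large $t$.

## 4. Convergence Analysis at One Information Set

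Fix $I$ and omit it from the notation. For $B\subseteq A(I)$ let $N^t_B=\|\theta^t_B\|$, and let $N^t=\|\theta^t\|$. This section applies to both schedules.

**Lemma 1.** *For every $B\subseteq A(I)$,*
$$\langle\theta_B^{t+1},\theta_B^t\rangle\ge (N_B^t)^2+w_t\langle\theta_B^t,r_B^t\rangle, \tag{4}$$
$$w_t\langle\theta_B^{t+1},r_B^t\rangle\ge N_B^{t+1}(N_B^{t+1}-N_B^t), \tag{5}$$
$$(N_B^{t+1})^2\le (N_B^t)^2+2w_t\langle\theta_B^t,r_B^t\rangle+w_t^2\|r^t\|^2. \tag{6}$$
*Moreover:*

*(a) $\|\theta^{t+1}-\theta^t\|^2\le (N^{t+1})^2-(N^t)^2$. For each action, $|\theta_a^{t+1}-\theta_a^t|\le w_t|r_a^t|$ and $\sum_{t\le T}w_tr_a^t\le N^{T+1}$.*

*(b) $0\le N^{t+1}-N^t\le\sqrt m\,w_t\langle\sigma^{t+1},r^t\rangle=\sqrt m\,w_t\langle\sigma^{t+1}-\sigma^t,r^t\rangle$.*

*(c) If $N^t>0$, then $\|\sigma^{t+1}-\sigma^t\|\le2\sqrt m\,\|\theta^{t+1}-\theta^t\|/N^t$ and $\|\sigma^{t+1}-\sigma^t\|^2\le8m\log(N^{t+1}/N^t)$. In every run, $\sigma^{t+1}-\sigma^t\to0$.*

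*(d) If $\theta^{t+1}=0$, then $r^s=0$ for all $s\le t$.*

**Proof.** We have $R^t+w_tr^t\le\theta^{t+1}\le[\theta^t+w_tr^t]_+$, which gives (4) and (6). On the support of $\theta^{t+1}$ we have $w_tr^t=\theta^{t+1}-R^t\ge\theta^{t+1}-\theta^t$, which gives (5).

Since $\langle\theta^t,r^t\rangle=0$, inequality (4) gives $\langle\theta^{t+1},\theta^t\rangle\ge(N^t)^2$. This is equivalent to the first claim of (a). The other two follow directly from (3). Dividing (5) by $\|\theta^{t+1}\|_1\le\sqrt mN^{t+1}$ gives (b).

For nonzero $p,p'\ge0$, the $\ell_1$-normalizations of $p$ and $p'$ differ by at most $2\sqrt m\|p'-p\|/\|p\|$. Apply this first to $\theta^t,\theta^{t+1}$. Then apply it to the corresponding unit vectors, whose inner product is at least $N^t/N^{t+1}$. This proves the inequalities in (c). The sequence $N^t$ is nondecreasing with bounded increments, so either it is always zero or $N^{t+1}/N^t\to1$.

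For (d), monotonicity gives $\theta^s=0$ for $s\le t+1$, so $R^1=0$. If $R^s=0$ and $s\le t$, then $r^s\le0$ has mean zero under the uniform strategy. Hence $r^s=0$ and $R^{s+1}=0$. ∎

We call $I$ *idle* if $\theta^t(I)=0$ for all $t$. An idle set has a constant strategy and zero immediate regrets.

**Lemma 2.** *Let $B$ and $B'$ partition $A(I)$ into nonempty sets. Suppose that $\min_{B}r^t-\max_{B'}r^t\ge g>0$ for all large $t$. Then $\sigma^t(B')=0$ for all large $t$.*

**Proof.** The set is not idle, so $\theta^t\ne0$ for large $t$. If $\theta_B^t$ vanished for all large $t$, the regret of each action in $B$ would grow by at least $g$ per step, which is impossible. Put $p_t=\sigma^t(B')$. For large $t$,
$$\langle\theta^t_B,r^t_B\rangle=-\langle\theta^t_{B'},r^t_{B'}\rangle\ge g\,\frac{\|\theta^t_B\|_1\|\theta^t_{B'}\|_1}{\|\theta^t\|_1}\ge g\max\Big\{p_tN_B^t,\ \tfrac12\min(N_B^t,N_{B'}^t)\Big\}.$$
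By (4), $N_B^{t+1}\ge N_B^t+gp_t$ from some time on. If $N_B^t$ is bounded, then $p_t\to0$. If $N^t_B\to\infty$, then (6) shows that $N_{B'}^t$ eventually decreases whenever it exceeds a fixed constant. It is therefore bounded, and again $p_t\to0$.

Consequently $r_a^t\le-g/2$ for all $a\in B'$ and large $t$. These coordinates of $\theta^t$ reach zero and stay there. ∎

**Lemma 3.** *Suppose that $q^t\to q^\infty$. Let $B(I)$ be the set of actions at $I$ that maximize counterfactual value against the opponent's limit strategy, with optimal continuation. For all large $t$, every $\sigma^t(I)$ is supported on $B(I)$. In particular, each $\sigma_i^t$ is then a best response to $q^\infty_{-i}$, and $q^\infty$ is an equilibrium.*

**Proof.** Use backward induction on the information sets of player $i$. If the claim holds below $I$, the counterfactual values at $I$ converge to those that define $B(I)$. Lemma 2 then proves the claim at $I$. A limit of best responses to $q^\infty_{-i}$ is itself a best response. ∎

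## 5. Convergence Forces Termination

Suppose that $q^t\to q^\infty=(x^\infty,y^\infty)$, and let $\sigma^\infty$ be a corresponding behavior profile. Let $\mathcal J$ consist of the non-idle sets with $q^\infty(I)>0$. Define
$$M_t=\sum_{I\in\mathcal J}q^\infty(I)\,\|\sigma^\infty(I)\|\,N^t(I),\qquad L_t=\sum_{I\in\mathcal J}q^\infty(I)\,\langle\sigma^\infty(I),\theta^t(I)\rangle. \tag{7}$$

**Theorem 4 (Convergence implies termination).** *In any game, run (3) with simultaneous updates from any $R^1\ge0$. If $q^t$ converges, or if $\sum_t\sqrt{\epsilon(\sigma^t)}<\infty$, then the run terminates.*

**Proof.** Suppose first that $q^t\to q^\infty$. For $I\in\mathcal J$ we have $\sigma^t(I)\to\sigma^\infty(I)$, so $\theta^t(I)$ is eventually positive on the support of $\sigma^\infty(I)$. On those coordinates $\theta^{t+1}-\theta^t=w_tr^t$. By (1) and Lemma 3, for large $t$,
$$L_{t+1}-L_t=w_t\big(u(x^\infty,y^t)-u(x^t,y^\infty)\big)=0 .$$
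So $L_t$ is eventually a constant $L$.

If $\mathcal J$ is nonempty, convergence of the directions of the $\theta^t(I)$ gives $L_t/M_t\to1$, so $M_t\to L$. But $M_t$ is nondecreasing, and $M_t\ge L_t$ by Cauchy–Schwarz. Hence $M_t=L_t$ for all large $t$. Equality in Cauchy–Schwarz gives $\sigma^t=\sigma^\infty$ on $\mathcal J$. Idle sets never change, so (2) gives $q^t=q^\infty$.

For the second hypothesis, let $\rho=\max_ar^t(I,a)\ge0$. If $r_a^t\ge0$, then $\theta_a$ moves by at most $\bar w\rho$. If $r_a^t<0$, it moves by at most
$$\min(\theta_a^t,\bar w|r_a^t|)\le\sqrt{\bar w\,\theta_a^t|r_a^t|}\le\sqrt{\bar w\,\|\theta^t\|_1\rho},$$
where the last step uses $\langle\theta^t,r^t\rangle=0$. Lemma 1(c) gives $\|\sigma^{t+1}(I)-\sigma^t(I)\|=O(\sqrt\rho)$ for large $t$. By (1), $q^t(I)\rho\le\epsilon(\sigma^t)$. Thus (2) gives $\|q^{t+1}-q^t\|=O(\sqrt{\epsilon(\sigma^t)})$, and $q^t$ converges. ∎

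In particular, under simultaneous updates the unmodified algorithms have a linear last-iterate rate only when they terminate.

## 6. Finite Termination in Flat Games

### 6.1 Flat Games

**Definition 5.** A pure strategy is *essential* if it has positive probability in some optimal mixed strategy. A game is *flat* if every pair of essential pure strategies has expected payoff $u^*$.

We use strict complementarity (Goldman and Tucker, 1956). Every game has an optimal pair of mixed strategies that uses all essential pure strategies, and against which each inessential pure strategy loses at least some $\gamma\in(0,1]$. Fix such a pair and call $\gamma$ its *margin*. Let $\sigma^*$ be an equivalent behavior profile, with sequence form $q^*=(x^*,y^*)$.

Let $\mathcal P$ be the collection of information sets reached by $\sigma^*$. For $I\in\mathcal P$, let $U(I)$ be the support of $\sigma^*(I)$. The remaining actions form $W(I)$ and are called *deviations*. Put
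$$d_i(\sigma)=\sum_{I\in\mathcal P\cap\mathcal I_i}\ \sum_{a\in W(I)}\sigma(I,a),\qquad d=d_1+d_2 .$$
A strategy of player $i$ *conforms* if $d_i=0$.

A set $I\notin\mathcal P$ is a *guard* if its owner makes no deviation on the way to $I$. Guards are where a player responds to the opponent's deviations. Let $\mathcal G$ be the collection of guards.

**Lemma 6.** *In every game the following hold, with $C$ polynomial in $m$.*

*(a) The owner's path to any $I\in\mathcal P$ uses only sets $J\in\mathcal P$ and actions in $U(J)$. For conforming $\sigma$, the payoff and the regrets $r(I,a;\sigma)$ with $I\in\mathcal P$, $a\in U(I)$ depend only on the restriction of $\sigma$ to $\mathcal P$.*

*(b) A pure strategy conforms if and only if it is essential. Also $u(x^*,y)-u^*\ge\frac\gamma m d_2(\sigma)$ and $u^*-u(x,y^*)\ge\frac\gamma md_1(\sigma)$.*

*(c) If $I\in\mathcal G$, then $\|r(I;\sigma)\|\le Cd(\sigma)$. If $I\notin\mathcal P\cup\mathcal G$, then $q^\sigma(I)\le d(\sigma)$.*

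*(d) If the game is flat, then $|r(I,a;\sigma)|\le Cd(\sigma)$ for $I\in\mathcal P$ and $a\in U(I)$.*

**Proof.** The first action of $\sigma^*$-probability zero on any path is a deviation. So a history is reached by $\sigma^*$ exactly when it contains no deviation. Together with perfect recall, this gives (a). It also shows that every history in a guard contains a deviation by the opponent, which gives the first claim of (c). The second claim is immediate from the definition of $\mathcal G$.

For (b), equilibrium implies $r(I,a;\sigma^*)=0$ for $I\in\mathcal P$ and $a\in U(I)$. By (a) and (1), a conforming pure strategy earns the value against $\sigma^*$, so it is essential. A nonconforming pure strategy plays all the way to its first deviation $Ia$, and $q^*(Ia)=0$, so it is inessential. Finally, sample a pure strategy from $\sigma_i$ independently at each information set. It is nonconforming with probability at least $d_i(\sigma)/m$.

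For (d), flatness and (b) imply that all conforming profiles have payoff $u^*$. Let $\sigma$ conform. Change the owner's earlier actions so that she plays to $I$ with probability one. This preserves conformity and $r(I;\sigma)$. Switching to $a$ at $I$ now changes her payoff by $r(I,a;\sigma)$, which must therefore vanish. A general profile is within $\ell_1$-distance $2d(\sigma)$ of a conforming one, and $r$ is Lipschitz. ∎

Two families of flat games follow.

- *Games with a unique equilibrium outcome on which nobody randomizes.* Every conforming profile produces that outcome. This family contains the example of Section 1 and every matrix game with a strict equilibrium.
- *Perfect-information games*, with arbitrary ties and chance moves. At a reached history $h$, every action in $U(h)$ preserves the conditional expected payoff under $\sigma^*$. Backward induction shows that every conforming profile has payoff $u^*$.

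### 6.2 Bounded Regret and Exact Termination

Let $\nu$ be the smallest nonzero value of any $N^t(I)$ in the run, or $1$ if there is none. It is positive because the norms are nondecreasing. If all initial regrets equal one, then $\nu\ge1$. From zero initial regrets, $\nu$ depends on the run.

**Theorem 7 (Bounded regret in flat games).** *In a flat game, run (3) with either schedule from any $R^1\ge0$. There is a number $K$, bounded by a fixed polynomial in $m,1/\gamma,1/\nu,\bar w$ and $\|R^1\|$, such that*
$$\sup_{t,I}N^t(I)\le K,\qquad\sum_td(\sigma^t)\le K,\qquad\sum_t\|q^{t+1}-q^t\|\le K .$$
*In particular, $q^t$ converges to a Nash equilibrium. For CFR+ we also have $\sum_t\epsilon(\sigma^t)^2\le K$.*

The proof is in Appendix A. Deviations generate regret in proportion to their total probability $D$. The regret norms on $\mathcal P\cup\mathcal G$, however, are only of order $\sqrt D$ up to a logarithmic factor. This forces $D$ to be finite.

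**Theorem 8 (Finite termination in flat games).** *In a flat game, from any $R^1\ge0$:*

*(i) CFR+ with alternating updates terminates;*

*(ii) every algorithm (3) with simultaneous updates terminates.*

Part (ii) follows from Theorems 4 and 7. Part (i) is proved in Appendix B.

The difficulty in (i) is that the limit may leave a deviation exactly indifferent, so Lemma 3 does not eliminate it. Also, $L_t$ is not conserved under alternation. We show that infinite convergence would require the error to reverse its sign at every update. Probabilities of deviations cannot change sign, and in a flat game all payoff differences come from deviations.

## 7. Games That Require Mixing

### 7.1 A Generic Characterization for CFR+

A tree is *timeable* if its information sets have labels $\tau(I)\in\mathbb N$ that strictly increase along every play (Jakobsen et al., 2016). Matrix games and poker are timeable.

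**Theorem 9 (Termination of CFR+ in generic games).** *Fix a timeable tree with its chance probabilities, and either update schedule. For Lebesgue-almost every payoff vector, all equilibria have the same outcome, and one of the following holds.*

*(i) No player randomizes at a reached information set. Then CFR+ terminates from every $R^1\ge0$.*

*(ii) Some player randomizes at a reached information set. Then, for almost every $R^1\ge0$, no iterate of CFR+ is an equilibrium.*

The proof is in Appendix C. A dimension count does not suffice, because the clipping in CFR+ maps open sets of regrets onto sets of lower dimension. We instead fix the clipping pattern and continue the run algebraically to payoffs at which indifference is impossible.

### 7.2 An Exploitability Gap

**Theorem 10 (Exploitability gap).** *Suppose that all equilibria of a game have the same outcome. There is $\epsilon_0>0$, depending only on the game, with the following property. Every run of (3) with simultaneous updates and $R^1\ge0$ either terminates or has $\epsilon(\sigma^t)\ge\epsilon_0$ infinitely often.*

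The proof is in Appendix D. With Theorem 9, it shows that for almost all payoffs on a timeable tree and almost all initial regrets, the exploitability of simultaneous CFR+ tends to zero if and only if equilibrium play is pure.

For completely mixed equilibria there are no exceptional payoffs or initial regrets, apart from starting at the equilibrium.

**Corollary 11.** *Suppose that a game has a unique equilibrium $\sigma^*$, and that $\sigma^*$ is completely mixed. Every simultaneous run with $\sigma^1\ne\sigma^*$ has $\epsilon(\sigma^t)\ge\epsilon_0$ infinitely often.*

**Proof.** By Theorem 10, it suffices to show that $\sigma^{t+1}=\sigma^*$ implies $\sigma^t=\sigma^*$. Define (7) using $\sigma^*$. At each $I$, the vector $\theta^{t+1}$ is either strictly positive or zero. In both cases $\theta^{t+1}\le\theta^t+w_tr^t$, using Lemma 1(d) in the second.

Every strategy earns the value against $\sigma^*$, so (1) gives $L_{t+1}\le L_t$. Therefore
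$$L_{t+1}\le L_t\le M_t\le M_{t+1}=L_{t+1}.$$
No norm increased, and Lemma 1(a) gives $\theta^t=\theta^{t+1}$. ∎

This proves the nonconvergence of simultaneous RM+ that Cai et al. (2025) observed numerically in their $3\times3$ game.

## 8. Conclusion and Future Work

CFR+ as it is normally run, with alternating updates and zero initial regrets, computes an exact equilibrium of every flat game in finitely many iterations. For generic payoffs and initial regrets on timeable trees, it does so in no other game. Under simultaneous updates, the remaining generic games need some modification, such as reward transformation, for the last iterate to converge at all.

Several questions remain open. Theorem 7 bounds regret and the number of inaccurate CFR+ iterates, but we have no bound on the time of exact termination. The null set in Theorem 9(ii) might contain the zero initialization. For alternating CFR and DCFR we prove convergence in flat games, but not termination. Theorems 4 and 10 concern simultaneous updates only. Finally, we have not checked whether the Liar's Dice instance of Ren et al. (2025) is flat.

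## Appendix A. Proof of Theorem 7

Here $K$ denotes a quantity with a polynomial bound as in the theorem. Its value may change from line to line. Fix $T$, write $d_t=d(\sigma^t)$, $e_t=d_t+d_{t+1}$ and $\Delta^t=\sigma^{t+1}-\sigma^t$, and put
$$D=\sum_{t\le T+1}d_t,\qquad\Lambda=\sum_{t\le T}\|\Delta^t\|^2,\qquad V=\sum_{t\le T}\|q^{t+1}-q^t\|,\qquad\bar N=\max_IN^{T+1}(I).$$
Under either schedule, the profiles used in iteration $t$ satisfy $d\le e_t$. Also $\sum_{t\le T}e_t^2\le KD$.

**Step 1: $\Lambda\le K(1+\log(1+\bar N))$.** Sum the logarithmic bound in Lemma 1(c). At each information set, the single step at which $\theta$ leaves zero contributes at most $2$.

**Step 2: $D\le K(1+\Lambda)$.** Apply (1) with $\sigma'=\sigma^*$. With simultaneous updates,
$$\sum_Iq^*(I)\langle\sigma^*(I),r^t(I)\rangle=u(x^*,y^t)-u(x^t,y^*)\ge\tfrac\gamma m\,d_t. \tag{8}$$
With alternating updates the left side equals
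$$u(x^*,y^t)-u(x^{t+1},y^*)+\big[u(x^{t+1},y^t)-u(x^t,y^t)\big].$$
The bracket is nonnegative by (1) and Lemma 1(b). The expression is therefore at least $\frac\gamma m(d_2(\sigma^t)+d_1(\sigma^{t+1}))$.

Since $q^*(I)=0$ outside $\mathcal P\cup\mathcal G$, summing with weights $w_t$ and using Lemma 1(a) gives, in both cases,
$$D\le K+K\sum_{I\in\mathcal P\cup\mathcal G}N^{T+1}(I). \tag{9}$$

For a guard, (6) and Lemma 6(c) give $N^{T+1}(I)\le K+K\sqrt D$.

For $I\in\mathcal P$, Lemma 1(b) gives
$$N^{T+1}(I)\le N^1(I)+\sqrt m\sum_a\sum_{t\le T}w_t\,\Delta^t(I,a)\,r^t(I,a).$$
If $a\in U(I)$, each term is at most $Ke_t\|\Delta^t\|$ by Lemma 6(d). If $a\in W(I)$, summation by parts bounds the inner sum by
$$K+\sum_{t=2}^T\sigma^t(I,a)\,\big|w_tr^t(I,a)-w_{t-1}r^{t-1}(I,a)\big|\le K+K\sum_{t=2}^Td_t\big(\|\Delta^{t-1}\|+\|\Delta^t\|\big).$$
Here we used that $r$ is Lipschitz and that the weights have total variation at most $\bar w$. Cauchy–Schwarz gives $N^{T+1}(I)\le K+K\sqrt{D\Lambda}$. Substituting in (9) yields $D\le K+K\sqrt{D(1+\Lambda)}$, which proves the claim.

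**Step 3: $V\le K(1+D)$.** We claim that, except at the step at which $\theta(I)$ leaves zero,
$$\|\Delta^t(I)\|\le Ke_t\qquad(I\in\mathcal P\cup\mathcal G). \tag{10}$$
For guards this follows from Lemma 1(a,c) and Lemma 6(c).

For $I\in\mathcal P$ we may assume that $N^t>0$ and $e_t\le1/2$. At times $s=t$ and $s=t+1$, the strategy $\sigma^s(I)$ is within $2d_s$ of the normalization of $\theta^s_{U(I)}$. That vector has $\ell_1$-norm at least $\nu/2$, and it moves by at most $Ke_t$ by Lemma 6(d). This proves (10).

A sequence without deviations uses only sets in $\mathcal P\cup\mathcal G$, so (10) bounds the variation of its weight. A sequence with a deviation has weight at most $d_t$ at time $t$, so its variation is at most $2D$.

**Step 4: $\bar N\le K(1+V)$.** Fix any $I$, say of player 1. Let $F(\sigma_1,y)=\langle\sigma(I),v(I;\sigma)\rangle$. In the subtree form of (1) with $\sigma'=\sigma^{t+1}$, every term is nonnegative by Lemma 1(b). Keeping only the term of $I$ gives
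$$N^{t+1}(I)-N^t(I)\le K\big(F(\sigma_1^{t+1},y^t)-F(\sigma_1^t,y^t)\big).$$
The right side telescopes up to errors $K\|y^{t+1}-y^t\|$, and $|F|\le1$. Player 2 is treated in the same way, with a shift of the time index under alternation.

**Conclusion.** The four steps give $\bar N\le K(1+\log(1+\bar N))$. Hence $\bar N\le K$, and then $\Lambda,D,V\le K$, uniformly in $T$. Thus $q^t$ converges, and its limit is an equilibrium by Lemma 3.

For CFR+, $[r^t]_+\le|\theta^{t+1}-\theta^t|$ coordinatewise, so $\sum_t\|[r^t]_+\|^2\le K$ by Lemma 1(a). By (1),
$$\epsilon(\sigma^t)\le\sum_I\max_ar(I,a;\sigma^t)\le K\big(\|[r^t]_+\|+\|\Delta^t\|\big).$$
The last term accounts for alternation. Squaring and summing completes the proof. ∎

## Appendix B. Proof of Theorem 8

We prove part (i). Index the run by half-steps $j$, in each of which one player updates. Write $\sigma_j,\theta_j,q_j,N_j$ for the state and $r_j(I)=r(I;\sigma_j)$. By Theorem 7, $q_j\to q^\infty$.

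Put $\delta_j=\|q_j-q^\infty\|$ and $\bar\delta_j=\sup_{k\ge j}\delta_k$. Suppose for a contradiction that $\bar\delta_j>0$ for all $j$. Below, $j$ is large and implicit constants may depend on the run. Idle sets contribute nothing to the sums.

**Step 1: local coordinates.** For $I\in\mathcal J$ write
$$\theta_j(I)=\mu_j(I)\big(\sigma^\infty(I)+\xi_j(I)\big),\qquad\xi_j(I)\perp\sigma^\infty(I).$$
The norms are bounded and monotone, so $\mu_j(I)\to\mu(I)\in(0,\infty)$. Also $\|\xi_j(I)\|\asymp\|\sigma_j(I)-\sigma^\infty(I)\|$.

Let $z_j$ collect the vectors $\sqrt{q^\infty(I)\mu(I)}\,\xi_j(I)$ of the player who has just updated. The other player's current vector is then $z_{j-1}$. By (2),
$$\delta_j\asymp\|z_j\|+\|z_{j-1}\|.$$
Let $z_j^\circ$ be the part of $z_j$ on actions outside the support of $\sigma^\infty$. Its coordinates are nonnegative.

Consider the player who updates next. By Lemma 3, her strategies use only the sets $B(I)$. Against the opponent's limit strategy, her regrets on $B(I)$ would be zero. Hence $r_j(I,a)=O(\|z_j\|)$ for $a\in B(I)$, at every one of her information sets. Outside $B(I)$, both $\theta_j$ and $\theta_{j+1}$ vanish. It follows that
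$$\sigma_{j+1}-\sigma_j=O(\|z_j\|),\qquad z_{j+1}-z_{j-1}=O(\|z_j\|),\qquad\delta_{j+1}=O(\delta_j). \tag{11}$$

**Step 2: an almost monotone energy.** Let $g_j=u_i(\sigma_j)-u_i(\sigma^\infty)$, where $i$ is the player who has just updated. With $M_j,L_j$ as in (7), define
$$E_j=M_j-L_j-g_j/2 .$$
In the rest of this step and in the next, sums range over the sets of the player who updates from $j$ to $j+1$. By (1) and Lemma 3,
$$L_{j+1}-L_j=\sum_Iq^\infty(I)\langle\sigma^\infty(I),r_j(I)\rangle=g_j, \tag{12}$$
$$g_{j+1}+g_j=\sum_Iq_{j+1}(I)\langle\sigma_{j+1}(I),r_j(I)\rangle. \tag{13}$$

For CFR+, $r_j=\theta_{j+1}-\theta_j$ on the support of $\theta_{j+1}$. With (4), this gives $\langle\theta_{j+1},r_j\rangle\le N_{j+1}^2-N_j^2$, and therefore
$$\langle\sigma_{j+1}(I),r_j(I)\rangle\le2\|\sigma_{j+1}(I)\|\big(N_{j+1}(I)-N_j(I)\big).$$
By (12), $E_{j+1}-E_j=M_{j+1}-M_j-(g_{j+1}+g_j)/2$. So (13) gives $E_{j+1}\ge E_j-\mathrm{err}_j$, where
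$$\mathrm{err}_j=\sum_I\Big|\,q_{j+1}(I)\|\sigma_{j+1}(I)\|-q^\infty(I)\|\sigma^\infty(I)\|\,\Big|\,\big(N_{j+1}(I)-N_j(I)\big).$$

By Lemma 1(b), the last factor is $O(\delta_j\|\sigma_{j+1}(I)-\sigma_j(I)\|)$. The first factor is at most $\delta_{j+1}$. Outside $\mathcal P\cup\mathcal G$ it is also at most $d(\sigma_{j+1})$, by Lemma 6(c). Using (11),
$$\mathrm{err}_j=O(\delta_j^2)\Big(d(\sigma_{j+1})+\sum_{I\in\mathcal P\cup\mathcal G}\|\sigma_{j+1}(I)-\sigma_j(I)\|\Big).$$
The expression in parentheses is summable, by Theorem 7 and (10). Since $E_j\to0$, we obtain
$$E_j\le\sum_{k\ge j}\mathrm{err}_k=o(\bar\delta_j^2). \tag{14}$$

**Step 3: expanding the energy.** Expanding the Euclidean norm in (7) gives
$$M_j-L_j=\tfrac12\big(\|z_j\|^2+\|z_{j-1}\|^2\big)+o(\delta_j^2).$$

Each inner product in (13) equals $\langle\sigma_{j+1}(I)-\sigma_j(I),r_j(I)\rangle=O(\delta_j^2)$. We may therefore replace $q_{j+1}(I)$ there by $q^\infty(I)$, at a cost of $o(\delta_j^2)$. Subtract (12), and note that the support of $\theta_{j+1}(I)$ contains that of $\sigma^\infty(I)$ for $I\in\mathcal J$. This gives
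$$g_{j+1}=\sum_{I}q^\infty(I)\big\langle\sigma_{j+1}(I)-\sigma^\infty(I),\ \theta_{j+1}(I)-\theta_j(I)\big\rangle+o(\delta_j^2).$$
At each $I\in\mathcal J$ we have $\mu_{j+1}-\mu_j=\langle\sigma^\infty-\sigma_j,r_j\rangle/\|\sigma^\infty\|^2=O(\delta_j^2)$. Hence
$$\theta_{j+1}-\theta_j=\mu_j(\xi_{j+1}-\xi_j)+O(\delta_j^2),\qquad\sigma_{j+1}-\sigma^\infty=\xi_{j+1}-\langle\mathbf 1,\xi_{j+1}\rangle\sigma^\infty+O(\delta_j^2).$$
Since $\xi_j$ and $\xi_{j+1}$ are orthogonal to $\sigma^\infty$, we conclude that
$$g_{j+1}=\|z_{j+1}\|^2-\langle z_{j+1},z_{j-1}\rangle+o(\delta_j^2), \tag{15}$$
$$2E_{j+1}=\|z_j\|^2+\langle z_{j+1},z_{j-1}\rangle+o(\delta_j^2). \tag{16}$$

**Step 4: using flatness.** By Lemma 3 and bilinearity, $|g_j|=|u(x_j-x^\infty,\,y_j-y^\infty)|$.

At each $I\in\mathcal J$, move the probability that $\sigma_j$ places outside the support of $\sigma^\infty(I)$ onto that support. The resulting profile $(\hat x,\hat y)$ is within $O(\|z_j^\circ\|+\|z_{j-1}^\circ\|)$ of $q_j$. It uses only sequences that $q^\infty$ uses, and these contain no deviations. So $\hat x,\hat y,x^\infty,y^\infty$ are all sequence forms of conforming strategies. Flatness gives $u(\hat x-x^\infty,\hat y-y^\infty)=0$. Therefore
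$$|g_j|\le C\big(\|z_j^\circ\|+\|z_{j-1}^\circ\|\big)\big(\|z_j\|+\|z_{j-1}\|\big). \tag{17}$$

**Step 5: rescaling.** Since $\delta_j\to0$ and is not eventually zero, there are indices $j_n\to\infty$ of one parity with $\delta_{j_n}=\bar\delta_{j_n}$. By a diagonal argument we may assume that
$$z_{j_n+k}/\delta_{j_n}\to\zeta_k\qquad\text{for every }k\ge-1 .$$
The sequence $(\zeta_k)$ is bounded, and $(\zeta_{-1},\zeta_0)\ne0$. By (14) and (16),
$$\|\zeta_k\|^2\le-\langle\zeta_{k+1},\zeta_{k-1}\rangle\qquad(k\ge0). \tag{18}$$
If $\zeta_0=0$, then (11) gives $\zeta_1=\zeta_{-1}$, and (18) gives $\zeta_{-1}=0$. So $\zeta_0\ne0$, and by (18) every $\zeta_k$ is nonzero.

By (18) and Cauchy–Schwarz, the ratios $\|\zeta_{k+1}\|/\|\zeta_k\|$ are nondecreasing. Boundedness forces them to converge to a limit in $(0,1]$. Hence $\|\zeta_k\|^2/(\|\zeta_{k+1}\|\|\zeta_{k-1}\|)\to1$, and (18) gives
$$\frac{\zeta_{k+1}}{\|\zeta_{k+1}\|}+\frac{\zeta_{k-1}}{\|\zeta_{k-1}\|}\to0 .$$
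The coordinates marked $\circ$ are nonnegative in both terms. Thus $\|\zeta_k^\circ\|=o(\|\zeta_k\|)$.

On the other hand, (15), (17) and (18) give
$$\|\zeta_{k+1}\|^2+\|\zeta_k\|^2\le C\big(\|\zeta_{k+1}^\circ\|+\|\zeta_k^\circ\|\big)\big(\|\zeta_{k+1}\|+\|\zeta_k\|\big).$$
For large $k$ this is a contradiction. ∎

## Appendix C. Proof of Theorem 9

### C.1 Generic Uniqueness of the Outcome

The value is a Lipschitz function of the leaf payoffs, so it is differentiable almost everywhere. Mills (1956) shows that the right derivative of the value of a matrix game in a direction $H$ is $\max_x\min_yx^\top Hy$, with $x$ and $y$ ranging over the optimal strategies.

Fix a point of differentiability and a history $h$. Let $x(h),y(h)$ be the players' contributions to the probability of $h$. Perturb the payoffs by plus and minus the indicator of the leaves below $h$. Comparing the two derivatives gives
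$$\max x(h)\cdot\min y(h)=\min x(h)\cdot\max y(h),$$
with extrema over the optimal strategies.

We show by induction from the root that $x(h)y(h)$ is the same for all optimal pairs. If it is zero, it is zero at each child. If it is positive, both factors are constant. At a child at most one factor changes, and the displayed equation for that child makes this factor constant too. So the outcome is unique.

In case (i) the game is flat, and Theorem 8 applies. The rest of this appendix treats case (ii).

### C.2 Regret Matching+ with Prescribed Supports

Let $P_S$ set the coordinates outside $S$ to zero.

**Lemma 12.** *Let $A=S_1,S_2,\dots,S_T$ be subsets of a nonempty finite set $A$ with $S_t\cap S_{t+1}\neq\emptyset$. Let $c_1,\dots,c_{T-1}$ be nonzero reals. There are $f\in\mathbb R^A$ with distinct entries and $\lambda\in\mathbb R$ such that the recursion*
$$\phi^1=\lambda\mathbf 1,\qquad\phi^{t+1}=P_{S_{t+1}}\big(\phi^t+c_t(f-\psi_t\mathbf 1)\big),\qquad\psi_t=\frac{\langle f,\phi^t\rangle}{\langle\mathbf 1,\phi^t\rangle}$$
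*has $\langle\mathbf 1,\phi^t\rangle\ne0$ and $\phi^t_a\ne0$ for all $t\le T$ and $a\in S_t$.*

**Proof.** Choose the entries of $f$ algebraically independent over $\mathbb F=\mathbb Q(c_1,\dots,c_{T-1})$. Let $\bar f_H$ be the mean of $f$ over a nonempty set $H$. Distinct sets have distinct means. Regard $\phi^t$ as a rational function of $\lambda$ on the Riemann sphere. We prove three statements by induction.

1. $\phi^t$ has a pole. At each pole it has the form $h\mathbf 1_H+(\text{regular})$, where $h$ is a scalar function with a pole and $\emptyset\ne H\subseteq S_t$.
2. Every coordinate of $\phi^t$, and every difference of two coordinates, that is constant in $\lambda$ is an $\mathbb F$-linear form in $f$.
3. No coordinate in $S_t$ vanishes identically. If $\psi_t$ is constant, no coordinate in $S_t$ is constant.

Statement 1 implies that $\langle\mathbf 1,\phi^t\rangle\not\equiv0$. It also implies that $\psi_t$ is regular at each pole of $\phi^t$, with value $\bar f_H$. All three statements hold for $t=1$.

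The update preserves the form of the poles. At a pole of $\phi^t$, the set $H$ becomes $H\cap S_{t+1}$, and the pole disappears if this set is empty. At a pole of $\psi_t$, the vector $\phi^t$ is regular, and $\phi^{t+1}$ has a pole with $H=S_{t+1}$. The difference of two coordinates $a,b\in S_{t+1}$ changes by $c_t(f_a-f_b)$. So statement 2 needs to be checked only for single coordinates.

If $\psi_t$ is not constant, it has a pole. Every coordinate of $\phi^{t+1}$ in $S_{t+1}$ is then nonconstant, and the three statements follow.

Suppose that $\psi_t$ is constant. All poles of $\phi^t$ then have the same set $H$, and $H=S_t$ by statement 3. So $\phi^{t+1}$ has poles, all with the set $H'=S_t\cap S_{t+1}$. Each new coordinate $a\in S_{t+1}\setminus S_t$ equals the nonzero linear form $c_t(f_a-\bar f_{S_t})$.

It remains to show that $\psi_{t+1}$ is not constant when such an $a$ exists. If it were constant, it would equal $\bar f_{H'}$, so
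$$\sum_b(f_b-\bar f_{H'})\,\phi_b^{t+1}=0 .$$
In the terms with $b\in H'$ we may replace $\phi^{t+1}_b$ by $\phi^{t+1}_b-\phi^{t+1}_{b_0}$, for a fixed $b_0\in H'$. These differences have no poles, so they are constant and hence linear forms in $f$. The equation is then a quadratic relation for $f$ over $\mathbb F$. Only the term $b=a$ contributes to $f_a^2$, and its coefficient is $c_t\ne0$. This contradicts algebraic independence.

Finally, choose a real $\lambda$ outside the finitely many zeros and poles. ∎

### C.3 Exact Mixing Has Measure Zero

Consider the pairs $(u,R^1)$ with $R^1>0$ for which some $\sigma^T$ is an equilibrium that randomizes at a reached set. By Fubini's theorem, it suffices to show that they form a null set.

Suppose they do not. On a subset of positive measure we can fix $T$, all supports $S_t(I)$ for $t\le T$, a reached set $I_0$, and two actions $a\ne b$ in $S_T(I_0)$. By (4), consecutive supports intersect.

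On this subset the run follows the recursion
$$\theta^{t+1}(I)=P_{S_{t+1}(I)}\big(\theta^t(I)+r^t(I)\big),\qquad\sigma^t(I)=\frac{\theta^t(I)}{\langle\mathbf 1,\theta^t(I)\rangle}. \tag{19}$$
This recursion defines rational functions of $(u,R^1)$. The function $r(I_0,a;\sigma^T)-r(I_0,b;\sigma^T)$ vanishes on a set of positive measure, so it vanishes identically. It is therefore zero at every real $(u,R^1)$ at which no denominator in (19) vanishes, even if some "probabilities" are negative. We construct such a point at which it is nonzero.

Take parameters $s$, $\lambda_I$, $f_I\in\mathbb R^{A(I)}$, and $\kappa_h$ for each decision history $h$. Whenever a player takes an action $a'$ at $h\in I$, let the opponent pay her $s^{\tau(I)}\kappa_hf_I(a')$. Define the leaf payoffs by adding these transfers. Put $R^1(I)=s^{\tau(I)}\lambda_I\mathbf 1$.

Transfers made before $I$ cancel in $r(I;\sigma)$, because the entries of each $\sigma(J)$ sum to one. Later transfers carry higher powers of $s$. Thus, for $I\in\mathcal I_i$,
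$$s^{-\tau(I)}r(I;\sigma)=k(I;\sigma)\big(f_I-\langle f_I,\sigma(I)\rangle\mathbf 1\big)+s\cdot(\text{a polynomial in }s,\sigma),$$
where $k(I;\sigma)=\sum_{h\in I}\kappa_h\pi_{-i}^\sigma(h)$. Under either schedule, the recursion for $\phi^t(I)=s^{-\tau(I)}\theta^t(I)$ therefore extends to $s=0$. There it involves only $I$ and sets with smaller labels.

At $s=0$, choose the parameters in increasing order of $\tau$. We maintain that all denominators are nonzero and that each $\sigma^t(I)$ has support exactly $S_t(I)$.

Suppose this holds for labels smaller than $\tau(I)$. Then, for $h\in I$, the number $\pi_{-i}(h)$ is nonzero at exactly the same times as in the original runs. Choose the $\kappa_h$ outside finitely many hyperplanes, so that $k(I;\cdot)\neq0$ whenever some $\pi_{-i}(h)\ne0$. We require this at $\sigma^T$ and at every profile used in an update. At the other updates, the original runs have $r^t(I)=0$ and $S_{t+1}(I)=S_t(I)$, and the recursion stands still. Delete those updates and apply Lemma 12 to choose $f_I$ and $\lambda_I$.

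By continuity, the denominators remain nonzero for small $s\ne0$. Moreover, as $s\to0$,
$$s^{-\tau(I_0)}\big(r(I_0,a;\sigma^T)-r(I_0,b;\sigma^T)\big)\longrightarrow k(I_0;\sigma^T)\big(f_{I_0}(a)-f_{I_0}(b)\big).$$
The limit is nonzero because $I_0$ is reached. This is the required contradiction. ∎

## Appendix D. Proof of Theorem 10

Here $C$ denotes constants that depend only on the game. Constants in $O(\cdot)$ may depend on the run.

Fix a small $\eta>0$, less than half of every positive probability of $\sigma^*$ on $\mathcal P$. All equilibria agree with $\sigma^*$ on $\mathcal P$. By compactness, there is $\epsilon_0>0$ such that $\epsilon(\sigma)<\epsilon_0$ implies $\|\sigma(I)-\sigma^*(I)\|\le\eta$ for all $I\in\mathcal P$.

Suppose that $\epsilon(\sigma^t)<\epsilon_0$ for all $t\ge t_0$. Increase $t_0$ so that every non-idle set has $N^{t_0}>0$. Sums over $t$ below range over $t_0<t\le T$. Put
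$$d_t=d(\sigma^t),\qquad D_T=\sum_tw_td_t,\qquad Z_t=\sum_{I\in\mathcal P}q^*(I)\langle\sigma^*(I),r^t(I)\rangle .$$

**Step 1: deviations are summable.** By (6) and Lemma 6(c), each guard has $N^{T+1}=O(1+\sqrt{D_T})$. Inequality (8) does not use flatness, so with Lemma 1(a) it gives
$$\sum_tw_tZ_t\ge\tfrac\gamma mD_T-O(1+\sqrt{D_T}). \tag{20}$$

For an upper bound, let $\bar\sigma^t$ equal $\sigma^*$ on $\mathcal P$ and $\sigma^t$ elsewhere. By (1), $Z_t=u(\bar x^t,y^t)-u(x^t,\bar y^t)$. Apply (1) again, now with base profile $\bar\sigma^t$. Its regrets vanish on each $U(I)$ by Lemma 6(a), so
$$Z_t=-\sum_{I\in\mathcal P}q^t(I)\sum_{a\in W(I)}\sigma^t(I,a)\,r(I,a;\bar\sigma^t).$$
In particular, $|Z_t|\le Cd_t$.

Replace $q^t(I)$ by $q^*(I)$ and $\bar\sigma^t$ by $\sigma^t$. The idle sets then drop out. At the others, write $\sigma^t(I)=\|\sigma^t(I)\|\,\theta^t(I)/N^t(I)$ and replace $\|\sigma^t(I)\|$ by $\|\sigma^*(I)\|$. Each replacement costs at most $C\eta d_t$. Hence
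$$Z_t\le C\eta d_t-\sum_{I\in\mathcal P\text{ non-idle}}q^*(I)\,\|\sigma^*(I)\|\,\frac{\langle\theta_W^t,r_W^t\rangle}{N^t}, \tag{21}$$
where $W=W(I)$ and the last fraction is evaluated at $I$.

By Lemma 1(c), $w_tr^t-w_{t-1}r^{t-1}\to0$. Also $N^t_W/N^t\le Cd_t$. So (5) gives
$$\frac{w_t\langle\theta_W^t,r_W^t\rangle}{N^t}\ge\frac{(N_W^t)^2-(N_W^{t-1})^2}{2N^t}-o(1)\,d_t .$$
Since $1/N^t$ is nonincreasing, summation by parts shows that the partial sums of the first term on the right are bounded below. If $D_T\to\infty$, then (21) gives
$$\sum_tw_tZ_t\le(C\eta+o(1))D_T .$$
This contradicts (20) once $\eta$ is chosen with $C\eta<\gamma/m$. Therefore $\sum_td_t<\infty$.

**Step 2: regrets on the equilibrium support vanish.** At each non-idle $I\in\mathcal P$, the regrets on $U(I)$ stay positive. So $\sum_{I\in\mathcal P}q^*(I)\langle\sigma^*(I),\theta^t(I)\rangle$ has increments $w_tZ_t$, which are summable. The coordinates of $\theta^t(I)$ in $U(I)$ are therefore bounded. Their probabilities are bounded below, so $N^t(I)$ is bounded too. Lemma 1(a) gives $\theta^{t+1}(I)-\theta^t(I)\to0$. Hence $r^t(I,a)\to0$ for all $I\in\mathcal P$ and $a\in U(I)$.

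**Step 3: convergence.** Let $\hat\sigma$ be a limit point of $\sigma^t$, with sequence form $(\hat x,\hat y)$. It conforms, and its regrets vanish on each $U(I)$. By (1) and Lemma 6(a), $u(\hat x,y)$ is the same for all conforming $y$. This common payoff is $u(\hat x,y^*)=u^*$.

Every nonconforming pure strategy loses strictly against $x^*$. So $(1-s)x^*+s\hat x$ is optimal for small $s>0$. Outcomes are linear in player 1's sequence-form strategy, and the equilibrium outcome is unique. Thus $(\hat x,y^*)$ has that outcome, and $\hat\sigma_1=\sigma_1^*$ on $\mathcal P$. The same argument applies to player 2. Hence $\sigma^t\to\sigma^*$ on $\mathcal P$.

At a guard, the increments of $\theta^t$ are absolutely summable by Lemma 6(c). Its norm is nondecreasing, so its strategy converges. Every remaining set has $q^t(I)\le d_t\to0$. Thus $q^t$ converges, and the run terminates by Theorem 4. ∎
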